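\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ad}{\operatorname{Ad}}

\begin{document}

\title{On the Existence and Global Reachability of Level Flight for Generic Rigid Bodies with One Fixed Engine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle is trimmed when both its forces and its moments are balanced. Existence results for powered flight with general aerodynamics have treated the forces only, and have relied on symmetric shapes. This paper considers the full six-degree-of-freedom dynamics of a rigid body in still air whose only input is the nonnegative intensity of one body-fixed engine. The aerodynamics are any continuous, strictly dissipative law that scales quadratically with the velocities. We prove that a level trim, and a trim with each positive climb rate, exist under an explicit nondegeneracy condition. We then show that, for an open and dense set of vehicles with $C^1$ aerodynamics and given enough thrust, the throttle alone steers every initial state to a level turn about any prescribed point, and stabilizes this turn locally. It also makes the vehicle eventually follow any trajectory of bounded speed, within a distance that depends on the vehicle only. For every analytic aerodynamic law, these conclusions hold for almost every mass, inertia, and engine. Mirror-symmetric vehicles are among the exceptions.
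\end{abstract}

\section{Introduction}

Aerial robots are built with increasingly irregular shapes and with few actuators. Conventional aircraft come to resemble them when they are damaged or lose their control surfaces. For such vehicles, two questions precede any control design: whether a steady motion that keeps the altitude exists, and whether it can be reached from the current state. This paper answers both questions for generic vehicles with the least possible actuation, namely one fixed engine that cannot be reversed.

In a body frame at the center of mass, the Newton--Euler equations of such a vehicle are
\begin{subequations}\label{eq:full}
\begin{align}
\dot x&=Rv,\qquad \dot R=R\hat\omega,\\
m\dot v&=-m\,\omega\times v+F_a(v,\omega)+Tf-mg\gamma,\\
J\dot\omega&=-\omega\times J\omega+M_a(v,\omega)+T\tau .
\end{align}
\end{subequations}
Here $x$ and $R$ are the position and attitude, $v$ and $\omega$ the linear and angular velocities, $m$ and $J$ the mass and inertia, $g>0$ the gravity, and $\gamma$ the upward unit vector. The air exerts the force $F_a$ and the moment $M_a$. The constant vectors $f$ and $\tau$ describe the engine, and $T\ge0$ is the only input.

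Pucci~\cite{pucci} asked which general principles ensure the existence of trim conditions. For the planar force balance at a prescribed velocity, he showed that the passivity of the aerodynamics is not enough, and he gave sufficient conditions for symmetric shapes. The moment balance and the three-dimensional case were left open. Three-dimensional control designs such as~\cite{phms} assume that the attitude is fully actuated, and complete trims are usually computed for a given aerodynamic model~\cite{demarco,franchi}. General existence theorems are known for unpowered motion: see~\cite{nave} for planar gliding at fixed pitch, and~\cite{serre} for the steady fall of a body in a viscous fluid. These motions necessarily lose altitude.

Flight with one actuator has been achieved by design~\cite{piccoli}. The closest works are those of Mueller and D'Andrea~\cite{mueller}, who introduced spinning \emph{relaxed hover} solutions for multicopters, and of Zhang, Mueller, and D'Andrea~\cite{zhang}, who built a vehicle with one moving part and controlled its position near such a solution. These results concern particular models, and the control is local.

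We show that the ability to fly on one engine is generic, and that it is global in the state. For quadratic, strictly passive aerodynamics, a degree argument gives level and climbing trims whenever an explicit nondegeneracy condition holds. The main result concerns an open and dense set of vehicles with $C^1$ aerodynamics. With enough thrust, each of them can be brought from any state to a level turn about any point, and can fly periodically with any mean velocity. No symmetry, stability, or smallness assumption is made, and stall is allowed.

Section~\ref{sec:back} describes the model and Section~\ref{sec:prob} the problem. Section~\ref{sec:res} states the results, and Section~\ref{sec:con} discusses their limits. All proofs are in the Appendix.

\section{Background}\label{sec:back}

\subsection{Notation}
\begin{itemize}
\item $\hat\omega$ is the matrix of $a\mapsto\omega\times a$, and $|\cdot|$ is the Euclidean norm. The inertial vector $e_3$ points upward, so that $\gamma=R^Te_3\in\Sp$. We set $\bar\gamma:=(\gamma,0)\in\R^6$.
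\item $P=(R,x)\in SE(3)$ is the \emph{pose}, and $\xi=(v,\omega)\in\R^6$ is the \emph{twist}.
\item $W:=(F_a,M_a)$ is the \emph{aerodynamic law}, and $b:=(f,\tau)\in\R^6$ is the \emph{engine}. A propeller at the point $r$ with reaction torque coefficient $k$ has $\tau=r\times f+kf$. Every $b$ with $f\ne0$ is of this form.
\item A \emph{vehicle} is a quadruple $(m,J,b,W)$ with $m>0$ and $J$ symmetric positive definite.
\item $\mathcal M:=\operatorname{diag}(mI,J)$, $\langle\xi,\xi'\rangle:=\xi^T\mathcal M\xi'$, and $\|\xi\|^2:=\langle\xi,\xi\rangle$.
\item ``Null'' and ``almost every'' refer to Lebesgue measure. Inputs are piecewise continuous.
\end{itemize}

\subsection{Aerodynamic forces and moments}
The following assumption is in force throughout.

\begin{assumption}\label{as}
The law $W:\R^6\to\R^6$ is continuous. It is \emph{quadratic}, i.e. $W(\lambda\xi)=\lambda^2W(\xi)$ for $\lambda\ge0$, and \emph{strictly passive}, i.e. $\xi\cdot W(\xi)<0$ for $\xi\neq0$.
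\end{assumption}

This is the quasi-steady model at constant Reynolds and Mach numbers, extended to moments and angular velocities. For example, place lifting elements at points $r_i$ that are not all collinear. Give them arbitrary continuous lift coefficients and continuous positive drag coefficients. The element $i$ moves at $v_i=v+\omega\times r_i$ and feels a force $F_i$, so that $\xi\cdot W=\sum_i v_i\cdot F_i<0$. Jammed control surfaces are simply part of $W$. We call $W$ \emph{analytic} if it is real analytic on $\R^6\setminus\{0\}$.

Define $\beta:=\mathcal M^{-1}b$ and
\[
q(\xi):=\big(-\omega\times v,\,-J^{-1}(\omega\times J\omega)\big)+\mathcal M^{-1}W(\xi).
\]
Then~\eqref{eq:full} contains the \emph{reduced system} on $\R^6\times\Sp$,
\begin{equation}\label{eq:red}
\dot\xi=q(\xi)+T\beta-g\bar\gamma,\qquad\dot\gamma=\gamma\times\omega .
\end{equation}
The map $q$ is quadratic, and the inertial terms do no work. This gives two properties.

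\begin{property}[Dissipation]\label{pr:diss}
There is $\kappa>0$ such that $\langle\xi,q(\xi)\rangle\le-\kappa\|\xi\|^3$. In particular, $\|q(\xi)\|\ge\kappa\|\xi\|^2$.
\end{property}

\begin{property}[Scaling]\label{pr:scale}
Let $\lambda>0$. If $(P,\xi,T)(t)$ solves~\eqref{eq:full} with gravity $g/\lambda^2$, then $(P,\lambda\xi,\lambda^2T)(\lambda t)$ solves~\eqref{eq:full} with gravity $g$.
\end{property}

Fast flight is therefore a small perturbation of the \emph{weightless} dynamics, obtained by setting $g=0$.

\section{Problem statement}\label{sec:prob}

\begin{definition}
A \emph{trim} is an equilibrium $(\xi,\gamma,T)$ of~\eqref{eq:red} with $T\ge0$. Equivalently, for some $\Omega\in\R$,
\begin{equation}\label{eq:trim}
\omega=\Omega\gamma,\qquad q(\xi)+T\beta=g\bar\gamma .
\end{equation}
Its \emph{climb rate} is $v\cdot\gamma$. It is \emph{level} if $v\cdot\gamma=0$, and a \emph{level turn} if in addition $\Omega\ne0$.
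\end{definition}

Eq.~\eqref{eq:trim} contains all three force balances and all three moment balances. A trim with $T=0$ has $\xi\ne0$ and
\begin{equation}\label{eq:glide}
mg\,v\cdot\gamma=\langle\xi,q(\xi)\rangle<0,
\end{equation}
so it descends. It is not obvious that thrust can stop the descent, because the engine also changes the attitude and the turn rate, and nothing is available to correct them.

To include the position, fix $x_c\in\R^3$ and set $y:=R^T(x-x_c)$. Then
\begin{equation}\label{eq:y}
\dot y=v-\omega\times y .
\end{equation}
The eleven-dimensional system~\eqref{eq:red},~\eqref{eq:y} describes the full state up to rotations about the vertical through $x_c$. A level turn gives an equilibrium of this system, with $y=y^*:=v\times\omega/|\omega|^2$. At this equilibrium the vehicle flies a horizontal circle, possibly of zero radius, \emph{centered at} $x_c$.

We ask whether level trims exist, whether one of them can be reached from every state with a prescribed center, and whether the vehicle can follow a moving reference.

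\section{Existence and reachability of trims}\label{sec:res}

Two obstructions limit what can be expected.

\begin{lemma}\label{lem:neg}
\leavevmode
\begin{enumerate}
\item[i)] There is a vehicle with $f\ne0$ and $\tau\ne0$ all of whose trims descend.
\item[ii)] Fix $m$, $J$, and a locally Lipschitz law $W$. For almost every engine $b$, no level trim has $\Omega=0$.
\end{enumerate}
\end{lemma}

Thus some vehicles must be excluded, and the others must be allowed to turn. To say which are excluded, call \emph{screw} a solution $\xi$ of
\begin{equation}\label{eq:screw}
q(\xi)+\beta=0,
\end{equation}
that is, a steady weightless motion at unit thrust. Define
\begin{equation}\label{eq:d}
d:=\min\{\,|q(\xi)+\beta|\ :\ v\cdot\omega=0\,\}.
\end{equation}
The minimum exists by Property~\ref{pr:diss}. The condition $d>0$ means that every screw both rotates and advances along its axis.

\begin{theorem}\label{th:exist}
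Let Assumption~\ref{as} hold, and suppose that $d>0$. Then, for every $c\ge0$, there is a trim with $T>0$ and climb rate $c$. Every level trim satisfies $T\le g/d$.

Moreover, for given $m$, $J$, and locally Lipschitz $W$, one has $d>0$ for all engines $b$ outside a closed null set.
\end{theorem}

In this setting passivity does yield flight equilibria. There is no conflict with the counterexample of~\cite{pucci}, where the whole velocity is prescribed. The proof rests on a parity. Counted with multiplicity, the screws are odd in number, and at high thrust each gives one climbing trim and one diving trim. At zero thrust no trim climbs. Some trim must therefore cross each climb rate $c\ge0$ on the way.

The trims so obtained may be unstable, and Theorem~\ref{th:exist} does not say that they can be reached. This is the subject of the main result. Let $\mathcal V$ be the set of vehicles whose law is $C^1$ and satisfies Assumption~\ref{as}. It carries the usual topology on $(m,J,b)$, and the $C^1$ topology on the restriction of $W$ to the unit sphere.

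\begin{theorem}\label{th:main}
There is an open and dense set $\mathcal G\subset\mathcal V$ which, for every analytic $W$ satisfying Assumption~\ref{as}, contains $(m,J,b,W)$ for almost every $(m,J,b)$. Each vehicle in $\mathcal G$ has a level turn and constants $C,\rho>0$ with the following properties.
\begin{enumerate}
\item[i)] For every initial state of~\eqref{eq:full} and every $x_c\in\R^3$, an input with $0\le T\le C$ brings the vehicle in finite time to this level turn, centered at $x_c$. A smooth static feedback makes the turn a locally exponentially stable equilibrium of~\eqref{eq:red},~\eqref{eq:y}.
\item[ii)] For every initial state and every $V$-Lipschitz reference $x_r:[0,\infty)\to\R^3$, an input with $0\le T\le C(1+V^2)$ ensures that
\[
|x(t)-x_r(t)|\le\rho\quad\text{for all large }t,
\]
and that $x=x_r$ along an infinite sequence of equally spaced times. If $\dot x_r$ is constant, the input can be chosen so that $(R,\xi,T,x-x_r)$ is eventually periodic.
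\end{enumerate}
The set $\mathcal G$ is also dense among the vehicles of $\mathcal V$ whose engine has no reaction torque, i.e. $f\cdot\tau=0$.
\end{theorem}

Item i) includes recovery from any spin, tumble, or dive, with a thrust bound that does not depend on the initial state. Item ii) is the counterpart, for the complete dynamics, of the existence of an equilibrium at every reference velocity sought in~\cite{pucci}: every vector is the mean velocity of a periodic flight that can be reached from every state.

Symmetry here plays the opposite role to that in~\cite{pucci}. Suppose that a vehicle of $\mathcal V$, including its inertia and engine, is invariant under a reflection. By uniqueness of solutions, a motion that starts symmetric about a vertical plane stays in that plane for every input. Both items then fail, so Theorem~\ref{th:main} cannot hold on all of $\mathcal V$. An arbitrarily small modification of the vehicle restores them.

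The proof of Theorem~\ref{th:main} follows a path from rest to level flight. The path alternates between curves of accelerating weightless motions and curves of climbing trims. It ends at a level turn for a parity reason, as in the Lemke--Howson argument~\cite{lemke}. With a single input, the linearization may lose controllability at points of these curves. The standard way of moving along controllable equilibria (see, e.g.,~\cite{coron}) is then not enough, and the next lemma closes this gap.

\begin{lemma}\label{lem:transfer}
Consider a real analytic system $\dot z=X(z)+uY(z)$ on an $n$-dimensional manifold, with $u$ in an open interval $\mathcal U$. Let $(A,B)$ be its linearization at an equilibrium $(z,u)$, and call the equilibrium \emph{controllable} if $(A,B)$ is. Let $\Gamma$ be a connected component of the set of equilibria with $\operatorname{rank}[A\ B]=n$. If $\Gamma$ contains a controllable point, then its uncontrollable points are isolated, and every controllable point of $\Gamma$ can be steered to every other one in finite time.
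\end{lemma}

The proof adapts the idea of universal nonsingular controls, due to Sontag~\cite{sontag92} and Coron~\cite{coron}. Related statements for equilibria of affine systems are in~\cite{colonius}.

\section{Conclusions}\label{sec:con}

With quadratic and strictly passive aerodynamics, one fixed and sufficiently strong engine is enough for a generic rigid body to balance all forces and moments in level flight. Its throttle is also enough to reach such a flight from any state, and to travel at any mean velocity.

The constants $C$ and $\rho$ are not explicit and may be large. The global maneuvers are open-loop and take no account of the ground, and only the final stabilization uses feedback. The model neglects wind, unsteady aerodynamics, and the dynamics and slipstream of the engine. Estimating the thrust and altitude needed for recovery, and constructing a global feedback, are natural next problems.

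\section*{Appendix}

We parametrize the reduced states with $\omega$ parallel to $\gamma$ by
\[
p=(\gamma,\Omega,v)\in\mathcal N:=\Sp\times\R\times\R^3,
\]
and write $\xi(p):=(v,\Omega\gamma)$ and $h(p):=v\cdot\gamma$. The map $p\mapsto\xi(p)$ is a diffeomorphism
\begin{equation}\label{eq:diffeo}
\{h>0,\ \Omega\ne0\}\longrightarrow\{\xi:\ v\cdot\omega\neq0\},
\end{equation}
whose inverse is determined by $\gamma=\operatorname{sign}(v\cdot\omega)\,\omega/|\omega|$.

A trajectory of a $C^1$ control-affine system is \emph{nonsingular} if the linearized system along it is controllable. This holds as soon as one piece of it is nonsingular. We use the following standard facts~\cite{sontag}.

\emph{Linear test.} Consider a nonsingular trajectory from $z_0$ to $z_1$ whose input stays in a compact subset of the interior of the input range. Then every point near $z_0$ can be steered to every point near $z_1$ in the same time, with input and trajectory uniformly close to the given ones. The neighborhoods can be chosen the same for all $C^1$-close systems. (Choose finitely many input variations for which the endpoint map is a local diffeomorphism. By degree theory, all uniformly close maps cover a fixed ball.)

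\emph{Hautus test.} A pair $(A,B)$ is controllable if and only if no complex left eigenvector of $A$ annihilates $B$.

\emph{Nagano's theorem}~\cite{nagano}. Given analytic vector fields and a point, there is a submanifold through the point to which the fields are tangent, and whose dimension is the rank of their Lie algebra at that point.

\emph{Krener's theorem}~\cite{krener}. Suppose that the Lie algebra of a family of smooth vector fields on $\R^n$ has rank $n$ at $z$. Then there are $X_1,\dots,X_n$ in the family, and arbitrarily small $t_i>0$, at which $(t_1,\dots,t_n)\mapsto e^{t_nX_n}\cdots e^{t_1X_1}z$ has rank $n$.

\section*{Proof of Lemma~\ref{lem:neg}}

For i), take $J=I$, $W=(-|v|v,-|\omega|\omega)$, and nonzero orthogonal vectors $f,\tau$. Trims with $T=0$ descend by~\eqref{eq:glide}. If $T>0$, the moment balance reads $|\omega|\omega=T\tau$, so $\gamma$ is parallel to $\tau$ and $f\cdot\gamma=0$. The vertical force balance then gives $|v|\,v\cdot\gamma=-mg<0$.

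For ii), a level trim has $T>0$. If $\Omega=0$, dividing~\eqref{eq:trim} by $T$ gives $\beta=\eps\bar\gamma-q(v',0)$ with $\eps>0$ and $v'\perp\gamma$. The triples $(\eps,\gamma,v')$ form a five-dimensional manifold, and its image in $\R^6$ under a locally Lipschitz map is null. \hfill$\square$

\section*{Proof of Theorem~\ref{th:exist}}

In this proof $g$ is also treated as a parameter. Define $\Psi_{T,g}:\mathcal N\to\R^6$ by
\[
\Psi_{T,g}(p):=q(\xi(p))+T\beta-g\bar\gamma .
\]
By Property~\ref{pr:diss}, its zeros stay in a compact set when $(T,g)$ is bounded. If no zero has $h=c$, let $D(T,g,c)$ be the Brouwer degree modulo $2$ of $\Psi_{T,g}$ on $\{h>c\}$ at the value $0$. By homotopy invariance and excision, $D$ is defined on an open set and is locally constant. Multiplying $(\Omega,v)$ by $\sqrt T$ shows that
\begin{equation}\label{eq:Dscale}
D(T,g,c)=D(1,g/T,c/\sqrt T),\qquad T>0 .
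\end{equation}

Since $d>0$, every zero of $\Psi_{1,0}$ has $\Omega h=v\cdot\omega\ne0$. Hence $D(1,0,0)$ is defined and, by~\eqref{eq:diffeo}, equals the degree modulo $2$ of $q+\beta$ on $\{v\cdot\omega\neq0\}$. This set contains all the zeros of $q+\beta$. On large spheres $\langle\xi,q(\xi)+\beta\rangle<0$, so $q+\beta$ is homotopic there to $-\xi$ without vanishing. Thus $D(1,0,0)=1$.

Now fix $g>0$ and $c\ge0$. By~\eqref{eq:Dscale}, $D(T,g,c)=1$ for large $T$. By~\eqref{eq:glide}, $D(0,g,c)=0$. Therefore $D(T,g,c)$ is undefined for some $T>0$, which means that a trim with climb rate $c$ exists.

A level trim has $v\cdot\omega=0$ and $|q(\xi/\sqrt T)+\beta|=g/T$, whence $g/T\ge d$. Finally, $d=0$ exactly when $\beta$ lies in the image of the closed null set $\{v\cdot\omega=0\}$ under $-q$. This image is closed because $q$ is proper, and it is null if $q$ is locally Lipschitz. \hfill$\square$

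\section*{Proof of Lemma~\ref{lem:transfer}}

The set $\Gamma$ is a connected analytic curve. In local charts, the Kalman determinant $\det[B\ AB\cdots A^{n-1}B]$ is analytic along it, so its zeros are isolated. By connectedness, it suffices to show that each $(z_0,u_0)\in\Gamma$ has a neighborhood in $\Gamma$ whose controllable points can be steered to one another.

Take coordinates with $z_0=0$. Since $[A\ B]$ has rank $n$, there is a row $K$ such that $A':=A+BK$ is invertible. Put $u=u_0+Kz+w$, which gives $\dot z=X'(z)+wY(z)$ with $X'(0)=0$ and $DX'(0)=A'$. Near $(z_0,u_0)$, the curve $\Gamma$ consists of the locally unique equilibria $z(s)$ for small constant inputs $w=s$.

Let $k:=n+2$, and fix $\theta>0$ such that $I-e^{k\theta A'}$ is invertible. Fix $w_0>0$ so small that, if $|z(0)|\le w_0$ and $|w|\le w_0$, the trajectory stays in the chart and $u$ stays in a compact subset of $\mathcal U$ during $[0,\theta]$.

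\emph{1) The Lie algebra of $X',Y$ has rank $n$ at $0$.} Let $L$ be the submanifold through $0$ given by Nagano's theorem. The space $T_0L$ is invariant under $A'$, so $0$ is a nondegenerate zero of $X'|_L$. Hence $X'+sY$ has a zero in $L$ near $0$ for small $s$, and by uniqueness this zero is $z(s)$. The space $T_{z(s)}L$ contains $Y(z(s))$ and is invariant under the linearization of $X'+sY$. For small $s\neq0$ this equilibrium is controllable, so $\dim L=n$.

\emph{2) One nonsingular trajectory.} Apply Krener's theorem at $0$ to the fields $X'\pm\frac{w_0}4Y$, with $\sum t_i<\theta$. Precede the resulting input by $w=0$ for the time $\theta-\sum t_i$, during which $z$ stays at $0$. This defines a piecewise constant input $w^*$ on $[0,\theta]$.

Varying the $t_i$ now amounts to moving the switching times $\sigma_i$ at fixed final time. The derivative of the endpoint with respect to $\sigma_i$ is a multiple of $\Phi(\theta,\sigma_i)Y(z(\sigma_i))$, where $\Phi$ is the transition matrix along the trajectory. These vectors therefore span $\R^n$, and the controllability Gramian is invertible.

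\emph{3) Nonsingular closed trajectories.} Let $\Delta(z,s,a)$ be the determinant of the Gramian along the trajectory that starts at $z$ with input $s+aw^*$ on $[0,\theta]$. There is an open neighborhood $O$ of $(z,s)=(0,0)$ such that $\Delta$ is analytic on $O\times(-2,2)$ and $\Delta(z,s,1)\neq0$ on $O$. Each zero of $\Delta$ thus has finite order in $a$, and lies in one of the sets $\{\partial_a^j\Delta=0\ne\partial_a^{j+1}\Delta\}$. Hence countably many smooth graphs $a=\varphi_i(z,s)$ cover the zeros of $\Delta$.

For $\mathbf a=(a_1,\dots,a_k)$, apply the inputs $s+a_jw^*$ in succession, and let $z_j$ be the state at the start of the $j$th piece. Call $\mathbf a$ \emph{bad} if, for some $(z_1,s)$, one has $(z_j,s)\in O$ and $\Delta(z_j,s,a_j)=0$ for all $j$. Once indices $i_1,\dots,i_k$ are chosen, the equations $a_j=\varphi_{i_j}(z_j,s)$ determine $a_1,z_2,a_2,\dots,a_k$ as smooth functions of $(z_1,s)\in\R^{n+1}$. Since $k>n+1$, the bad vectors form a null set.

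By the choice of $\theta$ and the implicit function theorem, there is $s_0>0$ with the following property. For $|s|,|\mathbf a|\le s_0$, the concatenated input has a closed trajectory with all $(z_j,s)\in O$. Its initial point $z(s,\mathbf a)$ is continuous, and $z(s,0)=z(s)$.

If $\mathbf a$ is not bad, these closed trajectories are nonsingular for \emph{all} $|s|\le s_0$. By the linear test and the connectedness of $[-s_0,s_0]$, the points $z(s,\mathbf a)$, $|s|\le s_0$, can then be steered to one another.

Finally, let $z(s_1)$ and $z(s_2)$ be controllable, with $|s_i|\le s_0$. Choose $\mathbf a$ not bad, and so small that the linear test at these equilibria steers $z(s_1)$ to $z(s_1,\mathbf a)$ and $z(s_2,\mathbf a)$ to $z(s_2)$. Then $z(s_1)$ can be steered to $z(s_2)$. \hfill$\square$

\section*{Proof of Theorem~\ref{th:main}}

For a screw $\xi_s=(v,\omega)$ with $v\cdot\omega\ne0$, set $\gamma_s:=\operatorname{sign}(v\cdot\omega)\,\omega/|\omega|$. Call such a screw \emph{good} if $Dq(\xi_s)$ is invertible and $(\xi_s,\gamma_s)$, with $T=1$, is a controllable equilibrium of the weightless system~\eqref{eq:red}. Call a level turn \emph{good} if it gives a controllable equilibrium of~\eqref{eq:red},~\eqref{eq:y}. It is then controllable for~\eqref{eq:red} as well.

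We define $\mathcal G$ as the set of vehicles in $\mathcal V$ such that:
\begin{itemize}
\item[(C1)] the weightless equation $\dot\xi=q(\xi)+T\beta$ can be steered from $0$ to a good screw, with $T$ bounded away from zero;
\item[(C2)] there is a good level turn to which every state of~\eqref{eq:red} can be steered.
\end{itemize}
Steps 1 to 3 establish these conditions for analytic laws and almost all parameters. Step 4 shows that $\mathcal G$ is open and dense. The two items are proved last.

\subsection*{Step 1: generic nondegeneracy}

\begin{lemma}\label{lem:gen}
Let $W$ be analytic. For almost every $(m,J,b)$:
\begin{enumerate}
\item[a)] $d>0$, $\tau\neq0$, and $\beta$ is a regular value, on $\{\xi\neq0\}$, of
\begin{gather*}
\xi\mapsto-q(\xi),\qquad(\xi,\mu)\mapsto\mu\xi-q(\xi),\\
(p,\eps)\mapsto\eps\bar\gamma-q(\xi(p)),
\end{gather*}
and of the restriction of the last map to $\{h=0\}$;
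\item[b)] every screw is good;
\item[c)] every level trim is a good level turn.
\end{enumerate}
\end{lemma}

\begin{proof}
We may use $(m,J,\beta)$ as parameters. Item a) follows from Theorem~\ref{th:exist} and the theorems of Sard and Fubini. For b) and c), recall that a nonzero analytic function on a connected manifold has a null zero set. We shall show that the relevant Kalman determinants are nonzero by letting the inertia, or both the inertia and the mass, tend to infinity.

\emph{A model computation.} Let $J_0=\operatorname{diag}(1,2,3)$, $\omega=(1,1,1)$, and $\gamma=\pm\omega/\sqrt3$. The Jacobian of $-J_0^{-1}(\omega\times J_0\omega)$ is
\[
E=\begin{pmatrix}0&-1&-1\\1&0&1\\-\frac13&-\frac13&0\end{pmatrix}.
\]
Its characteristic polynomial $\chi(\nu)=\nu^3+\nu-\frac23$ has no root on the imaginary axis. Let $S$ be the restriction of $-\hat\omega$ to $\gamma^\perp$; its eigenvalues are $\pm i|\omega|$. We claim that
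\begin{equation}\label{eq:five}
\delta\dot\omega=E\,\delta\omega+\omega u,\qquad
\delta\dot\gamma=S\,\delta\gamma+\gamma\times\delta\omega
\end{equation}
is controllable on $\R^3\times\gamma^\perp$. We have
\[
E\omega=(-2,2,-\tfrac23),\qquad E^2\omega=(-\tfrac43,-\tfrac83,0),
\]
and $\det[\omega\ E\omega\ E^2\omega]=\frac{64}9$. So a left eigenvector $(l_\omega,l_\gamma)$ that annihilates the input has $l_\gamma\ne0$. Its eigenvalue is then $\nu=\pm i\sqrt3$, and $l_\gamma\hat\gamma(\nu I-E)^{-1}\omega=0$. Now
\[
\chi(\nu)(\nu I-E)^{-1}=(\nu^2+1)I+\nu E+E^2 .
\]
Hence $l_\gamma\hat\gamma(\nu a_1+a_2)=0$, where $a_j$ is the projection of $E^j\omega$ on $\gamma^\perp$. In orthonormal coordinates of $\gamma^\perp$, the row $l_\gamma\hat\gamma$ is a nonzero multiple of $(1,\pm i)$. Thus $|a_2|^2=3|a_1|^2$. But $|a_1|^2=\frac{224}{27}$ and $|a_2|^2=\frac{32}9$, which proves the claim.

\emph{Item b).} At a screw, with $A:=Dq(\xi)$, the weightless linearization is
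\begin{equation}\label{eq:eight}
\delta\dot\xi=A\,\delta\xi+\beta u,\qquad
\delta\dot\gamma=S\,\delta\gamma+\gamma\times\delta\omega .
\end{equation}
The sign of $\gamma$ does not affect controllability, so take $\gamma=\omega/|\omega|$. By a), the state matrix $\mathbf A$ of~\eqref{eq:eight} is invertible. Euler's identity $A\xi=2q(\xi)$ gives $\mathbf A(\xi,0)=-2(\beta,0)$. It therefore suffices that the pair $(\mathbf A,(\xi,0))$ be controllable.

The Kalman determinant of this pair, computed with a positive orthonormal basis of $\gamma^\perp$, is analytic on the connected set of all $(\xi,m,J)$ with $\omega\ne0$. If it is not identically zero, its zero set is null. So is the image of this set under $(\xi,m,J)\mapsto(-q(\xi),m,J)$, which proves b).

Take $J=sJ_0$ and let $s\to\infty$. In the limit $M_a$ drops out of $q$, so the equations for $(\delta\omega,\delta\gamma)$ do not involve $\delta v$. The limiting pair is controllable if:
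\begin{enumerate}
\item its $(\delta\omega,\delta\gamma)$ subsystem is controllable;
\item its $\delta\xi$ subsystem is controllable;
\item $\pm i|\omega|$ are not eigenvalues of $-\hat\omega+\partial_vF_a/m$.
\end{enumerate}
Indeed, a left eigenvector with eigenvalue $\pm i|\omega|$ has no $\delta v$ component by 3), and any other has no $\delta\gamma$ component. Each condition is the nonvanishing of an analytic function of $(\xi,m)$. It is thus enough to satisfy them at three different points.

Condition 1) holds at $\omega=(1,1,1)$ by the model computation. For 2), take $v=\omega=(1,1,1)$ and let $m\to\infty$. Then
\[
\delta\dot v=-\omega\times\delta v+\omega\times\delta\omega+\omega u .
\]
The part of $\delta v/|\omega|$ orthogonal to $\omega$ forms with $\delta\omega$ a copy of~\eqref{eq:five}. The parallel part integrates $u$. Since~\eqref{eq:five} has no zero eigenvalue, 2) holds for large $m$.

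For 3), Assumption~\ref{as} and the degree argument used for Theorem~\ref{th:exist} show that $v\mapsto F_a(v,0)$ is onto $\R^3$. By Sard's theorem, $\partial_vF_a$ is invertible at some $(v,0)\neq0$, and hence at nearby points with $\omega\neq0$. There 3) holds for small $m$.

\emph{Item c).} By Lemma~\ref{lem:neg}, we may assume that all level trims have $\Omega\neq0$. By Property~\ref{pr:scale}, we may study them with thrust $1$ and gravity $\eps=g/T$. Then
\begin{equation}\label{eq:betalevel}
\beta=\eps\bar\gamma-q(\xi(p)),\quad h(p)=0,\quad\Omega\neq0,\quad\eps>0 .
\end{equation}
The pairs $(p,\eps)$ obeying the last three conditions form a six-dimensional manifold with two components, one for each sign of $\Omega$. With $\beta$ given by~\eqref{eq:betalevel}, the Kalman determinant of~\eqref{eq:red},~\eqref{eq:y} is analytic in $(p,\eps,m,J)$. As in b), it suffices to show that it is not identically zero for either sign.

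Take $v=0$, $\omega=(1,1,1)$, and $\gamma=\pm\omega/\sqrt3$, so that $y^*=0$. Let $(m,J)=(s,sJ_0)$ with $s\to\infty$. The linearization tends to
\begin{align*}
\delta\dot\omega&=E\,\delta\omega-\tfrac12E\omega\,u,\\
\delta\dot\gamma&=S\,\delta\gamma+\gamma\times\delta\omega,\\
\delta\dot v&=-\omega\times\delta v-\eps\,\delta\gamma+\eps\gamma\,u,\\
\delta\dot y&=-\omega\times\delta y+\delta v .
\end{align*}
The first two equations are controllable: up to a factor, their input vector is the image of that of~\eqref{eq:five} under the invertible state matrix. The vertical parts of $\delta v$ and $\delta y$ form a decoupled controllable double integrator, and the rest of the system has no zero eigenvalue.

It remains to check this rest. A left eigenvector $(l_\omega,l_\gamma,l_v,l_y)$ of it, with eigenvalue $\nu$, satisfies
\begin{gather*}
l_\gamma(S-\nu I)=\eps l_v,\qquad l_v(S-\nu I)=-l_y,\\
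l_y(S-\nu I)=0 .
\end{gather*}
Hence $l_\gamma(S-\nu I)^3=0$. Since $S$ is diagonalizable, $l_v=l_y=0$. The eigenvector is thus one of the first two equations, and it does not annihilate the input.
\end{proof}

\subsection*{Step 2: maneuvers based at a good screw}

A \emph{loop} at $\xi_s$ is a weightless motion of~\eqref{eq:full} that starts and ends with twist $\xi_s$, with thrust bounded away from zero. Its \emph{displacement} is $P_{\rm start}^{-1}P_{\rm end}$, which does not depend on the initial pose.

\begin{lemma}\label{lem:loop}
Let $\xi_s$ be a good screw of a vehicle in $\mathcal V$. Every element of $SE(3)$ is the displacement of a loop at $\xi_s$ that is nonsingular for the twelve-dimensional system~\eqref{eq:full}.
\end{lemma}

\begin{proof}
The displacements of loops, including the empty loop, form a semigroup $H$. One revolution of the steady motion $\xi_s$ is a translation by $a_0:=2\pi(v\cdot\omega)\omega/|\omega|^3\ne0$.

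The closure of the set of rotation parts of $H$ is a compact subsemigroup of $SO(3)$, hence a subgroup. By the linear test at $(\xi_s,\gamma_s)$, its orbit through $\gamma_s$ has nonempty interior in $\Sp$. Proper closed subgroups of $SO(3)$ have dimension at most one. The rotation parts are therefore dense.

For a loop $\ell$ with displacement $P_\ell$, consider the solutions of the linearized system that start from zero and end with $\delta\xi=0$. Their final values $\delta P_\ell\,P_\ell^{-1}$ form a subspace $\mathfrak v(\ell)$ of $\mathfrak{se}(3)$. Under concatenation,
\begin{equation}\label{eq:concat}
\mathfrak v(\ell\ell')\supset\mathfrak v(\ell)+\Ad_{P_\ell}\mathfrak v(\ell').
\end{equation}
Choose $\ell$ such that $\mathfrak v:=\mathfrak v(\ell)$ has maximal dimension. Applying~\eqref{eq:concat} to $\ell\ell$ and to $\ell\ell'\ell$ shows that $\mathfrak v$ is invariant under $\Ad_{P_\ell}$ and $\Ad_{P_\ell P_{\ell'}}$. It is thus invariant under $\Ad_P$ for all $P\in H$. By~\eqref{eq:concat} again, it contains every $\mathfrak v(\ell')$.

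Taking for $\ell'$ the steady motion, the controllability of~\eqref{eq:eight} shows that $\mathfrak v$ has an element with nonzero angular part. The angular parts of $\mathfrak v$ form a rotation-invariant subspace, so they fill $\R^3$. Invariance under the translation $a_0$ then gives $(a_0\times\omega',0)\in\mathfrak v$ for all $\omega'\in\R^3$. The pure translations in $\mathfrak v$ also form a rotation-invariant subspace, so $\mathfrak v=\mathfrak{se}(3)$. After a piece of steady motion is appended to $\ell$, the final $\delta\xi$ can be assigned as well. This loop is nonsingular.

The rest follows the classical argument for semidirect products~\cite{bjks}. By the linear test, $H$ has nonempty interior $H^\circ$, and $HH^\circ\cup H^\circ H\subset H^\circ$. The rotation parts of $H$ form a dense semigroup with nonempty interior, so they fill $SO(3)$.

Some element of $H^\circ$ has a rotation part of finite order, so one of its powers is a translation $t_a\in H^\circ$. Hence, for some $r>0$ and all integers $k\geq1$, $H^\circ$ contains all translations by vectors within distance $kr$ of $ka$. Choose $P\in H$ whose rotation part is a half-turn sending $a$ to $-a$. Then $P^2$ is a translation $t_{a'}$, and $Pt_{ka}P=t_{a'-ka}\in H$. For $kr>|a'|$, its inverse $t_{ka-a'}$ lies in $H^\circ$.

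The identity is thus interior to $H$. Since $SE(3)$ is connected, $H=SE(3)$. Any displacement is now obtained by appending a suitable loop to the nonsingular one.
\end{proof}

\subsection*{Step 3: a path from rest to level flight}

Let $W$ be analytic, and assume a), b), c) of Lemma~\ref{lem:gen}. We prove (C1) and (C2). The screws are isolated and form a compact set, so they are finite in number.

\emph{The curve of accelerating motions.} Consider the auxiliary system
\begin{equation}\label{eq:aux}
\frac{d\zeta}{ds}=q(\zeta)+\beta-\mu\zeta
\end{equation}
with input $\mu\in\R$. Given a solution, set
\[
r(s)=r_0\,e^{\int_0^s\mu},\quad dt=\frac{ds}r,\quad\xi=r\zeta,\quad T=r^2 .
\]
Then $\dot\xi=q(\xi)+T\beta$. We can choose $r_0$ so that $r=1$ at the final time. Hence, if~\eqref{eq:aux} can be steered from $\zeta_0$ to $\zeta_1$, the weightless twist can be steered from $r_0\zeta_0$ to $\zeta_1$ for some $r_0>0$, with thrust bounded away from zero.

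Let
\[
\mathcal A:=\{(\zeta,\mu):\ q(\zeta)+\beta=\mu\zeta,\ \mu\ge0\}.
\]
On $\mathcal A$ we have $\zeta\ne0$. By a), $\mathcal A$ is a one-dimensional manifold whose boundary consists of the screws, and the rank condition of Lemma~\ref{lem:transfer} holds for~\eqref{eq:aux} along it. At a screw the linearization is $(A,-\xi_s)$. It is controllable because $(A,\beta)$ is and $\beta=-A\xi_s/2$.

By Property~\ref{pr:diss}, for $\mu\ge0$ the ball $\{\kappa\|\zeta\|^2\le\|\beta\|\}$ contains all equilibria of~\eqref{eq:aux} and is forward invariant. Let $\Lambda$ be a Lipschitz constant of $q$ on this ball. For constant $\mu>\Lambda$ the flow contracts the ball. There is then exactly one equilibrium; it depends continuously on $\mu$ and attracts $\zeta=0$.

It follows that exactly one component of $\mathcal A$ is noncompact, and that it is a half-line. Call its endpoint $\xi_1$. The other screws are joined in pairs by compact arcs of $\mathcal A$.

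By Lemma~\ref{lem:transfer}, applied on $\R^6\setminus\{0\}$, the half-line has a controllable point with $\mu>\Lambda$. From $\zeta=0$ we approach this point with constant input, reach it by the linear test, and go on to $\xi_1$ by Lemma~\ref{lem:transfer}. This proves (C1).

\emph{The curve of climbing trims.} Let
\[
\mathcal C:=\{(p,\eps):\ q(\xi(p))+\beta=\eps\bar\gamma,\ \eps\ge0,\ h(p)\ge0\}.
\]
On $\mathcal C$ we have $\xi\neq0$, because $\tau\ne0$. Also $\langle\xi,\beta\rangle\ge\kappa\|\xi\|^3+m\eps h$. This bounds $\xi$, and the defining equation then bounds $\eps$. Since $d>0$, the quantities $\eps$ and $h$ never vanish together.

By a) and~\eqref{eq:diffeo}, $\mathcal C$ is a compact one-dimensional manifold with boundary. Its boundary has one point with $\eps=0$ for each screw, and $\eps$ is a local coordinate there. Its other boundary points are those with $h=0$.

A point with $\eps>0$ represents the trim $(\sqrt T\xi(p),\gamma,T)$ with $T=g/\eps$. This trim is level exactly when $h=0$. It satisfies the rank condition of Lemma~\ref{lem:transfer} for~\eqref{eq:red}. Indeed, the equation $\gamma\times\omega=0$ is regular, with solution manifold $\mathcal N$. On this manifold the remaining equation, divided by $T$ and written in the rescaled variables $(p,\eps)$, is regular by a).

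Near a screw $\xi_s$, the points of $\mathcal C$ are equilibria $z_\eps\to(\xi_s,\gamma_s)$ of~\eqref{eq:red} with thrust $1$ and gravity $\eps$. They are controllable for small $\eps$, by b). Call the corresponding trims the \emph{fast climbs} of $\xi_s$. They can be steered to one another by Lemma~\ref{lem:transfer}.

\emph{Following the two curves.} Call a trim \emph{reachable} if every state of~\eqref{eq:red}, with gravity $g$, can be steered to it. Call a screw reachable if its fast climbs are.

We first make an observation. Suppose that the weightless twist can be steered from $\xi_0$ to a screw $\xi_s$ with thrust bounded away from zero, and let $\gamma_0\in\Sp$. Appending a loop from Lemma~\ref{lem:loop} gives a nonsingular weightless trajectory of~\eqref{eq:red} from $(\xi_0,\gamma_0)$ to $(\xi_s,\gamma_s)$. By the linear test, in any small gravity $\eps$, a fixed neighborhood of $(\xi_0,\gamma_0)$ can be steered to $z_\eps$. Take $\eps=g/\lambda^2$ and use Property~\ref{pr:scale}. For large $\lambda$, every state $(\xi,\gamma)$ with $(\xi/\lambda,\gamma)$ in that neighborhood can be steered to a fast climb of $\xi_s$.

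Three facts now follow.
\begin{enumerate}
\item \emph{The screw $\xi_1$ is reachable.} For any state $(\xi,\gamma)$, apply the observation with $(\xi_0,\gamma_0)=(0,\gamma)$.
\item \emph{If an arc of $\mathcal A$ joins a reachable screw $\xi_s$ to $\xi_s'$, then $\xi_s'$ is reachable.} By Lemma~\ref{lem:transfer} for~\eqref{eq:aux}, the weightless twist can be steered from some $r_0\xi_s$ to $\xi_s'$. The fast climb $(\xi,\gamma)$ of $\xi_s$ with thrust $r_0^2\lambda^2$ satisfies $(\xi/\lambda,\gamma)\to(r_0\xi_s,\gamma_s)$ as $\lambda\to\infty$. The observation applies.
\item \emph{If an arc of $\mathcal C$ starts at a reachable screw, its other end is reachable.} This end is a screw or a level trim. Apply Lemma~\ref{lem:transfer} to~\eqref{eq:red} on $\{\xi\ne0\}$ with $\mathcal U=(0,\infty)$, using b) or c) for controllability at the other end.
\end{enumerate}

Each screw is an endpoint of exactly one component of $\mathcal A$ and exactly one of $\mathcal C$. Start at $\xi_1$, and follow arcs of $\mathcal C$ and $\mathcal A$ alternately. The component of $\mathcal A$ at $\xi_1$ leads to no other screw, so the path never visits a screw twice. It can be continued at every screw that it meets. As the screws are finite in number, it ends at a level trim. This trim is reachable by the three facts, and it is a good level turn by c). This proves (C2).

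\subsection*{Step 4: the set $\mathcal G$ is open and dense}

Every law in $\mathcal V$ is a $C^1$ limit of analytic laws $|\xi|^2w(\xi/|\xi|)$ with $w$ polynomial, and strict passivity is an open condition. Density thus follows from Steps 1 and 3.

A good screw persists, and stays good, under small perturbations of the vehicle. The input in (C1) still brings the twist close to it, and the linear test completes the maneuver. Hence (C1) is open.

At a good level turn, the vector field of~\eqref{eq:red},~\eqref{eq:y} is a submersion as a function of state and input. Nearby vehicles therefore have a nearby controllable equilibrium. It satisfies $v=\omega\times y$ and $\omega=\Omega\gamma\ne0$, so it is a level turn. This turn is good, because the change of variables $y\mapsto y+c\gamma$ leaves~\eqref{eq:y} unchanged for every constant $c$.

With $T=0$, Property~\ref{pr:diss} gives
\begin{equation}\label{eq:coast}
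\tfrac{d}{dt}\tfrac12\|\xi\|^2\le-\kappa\|\xi\|^3+g\sqrt m\,\|\xi\| .
\end{equation}
So every unpowered motion of~\eqref{eq:red} enters a compact set $\mathcal K$, which can be chosen the same for all nearby vehicles. The linear test gives an open neighborhood $O$ of the level turn from which each nearby vehicle can be steered to its own level turn. By (C2) and continuous dependence, each point of $\mathcal K$ has a neighborhood that a single input steers into $O$, for all sufficiently close vehicles. Finitely many of these neighborhoods cover $\mathcal K$. Hence (C2) is open, and it holds with a thrust bound independent of the initial state.

Finally, consider a vehicle with $f\cdot\tau=0$. After a small change within this class, $f$ and $\tau$ are nonzero. Approximate it by a vehicle of $\mathcal G$, with data $q$ and $\beta=(\beta_v,\beta_\omega)$. The linear form $J\mapsto\beta_v^TJ\beta_\omega$ on symmetric matrices is bounded away from zero in norm, and is small at the inertia of this vehicle. A small change of $J$ makes it vanish. Change $b$ and $W$ accordingly, so that $\beta$ and $q$ stay the same. These changes are small, so the new vehicle lies in $\mathcal V$. It has $f\cdot\tau=0$, and it lies in $\mathcal G$ because its dynamics are unchanged.

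\subsection*{Proof of item i)}

By Step 4, the level turn of (C2) is reached from every state with uniformly bounded thrust. The vehicle then circles about the fixed point $x-Ry^*$, whose distance from a point $x_c$ is $|y-y^*|$. By the linear test for~\eqref{eq:red},~\eqref{eq:y}, the center can be moved to any point within a fixed distance, with thrust close to its trim value. Finitely many such moves bring the center to any prescribed point.

The linearization is controllable and the trim thrust is positive. Pole placement in local coordinates therefore gives a locally exponentially stabilizing feedback with $T>0$.

\subsection*{Proof of item ii)}

Let $\xi_s$ be the screw in (C1). By Lemma~\ref{lem:loop}, there is a nonsingular loop at $\xi_s$, of some duration $\theta$, whose displacement is the identity. The linear test and translation invariance give $\sigma,\rho_0>0$ with the following property. For every gravity $\eps\in[0,\sigma]$ and every $a\in\R^3$ with $|a|\le2\sigma$, there is a \emph{step}
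\[
(R,x,\xi)=(I,x_0,\xi_s)\ \longrightarrow\ (I,x_0+a,\xi_s)
\]
of duration $\theta$. During the step $|x-x_0|\le\rho_0$, and the thrust is positive and uniformly bounded.

From the initial state, first apply $T=0$ until $(\xi,\gamma)\in\mathcal K$. By (C1) and Lemma~\ref{lem:loop}, for each attitude $R$ a nonsingular weightless trajectory leads from $(R,x,0)$ to $(I,x,\xi_s)$. Use the linear test and the compactness of $SO(3)$ and $\mathcal K$. There is $\lambda_0\ge\sqrt{g/\sigma}$ such that, for $\lambda\ge\lambda_0$ and in gravity $g/\lambda^2$, the state $(R,x,\xi/\lambda)$ can be steered to $(I,x,\xi_s)$ with uniformly bounded thrust.

Set $\lambda:=\max(\lambda_0,V\theta/\sigma)$, and convert these maneuvers to gravity $g$ by Property~\ref{pr:scale}. The thrust is at most a constant times $\lambda^2$, hence at most $C(1+V^2)$.

Each step now lasts $\theta/\lambda$. In that time the reference moves by at most $\sigma$, while the vehicle can be displaced by any vector of length up to $2\sigma$. Aim each step at the position that the reference will have at its end. The error at the ends of the steps then decreases by at least $\sigma$ per step until it vanishes, and it remains zero afterwards. From then on,
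\[
|x(t)-x_r(t)|\le\rho:=\rho_0+\sigma .
\]
If $\dot x_r$ is constant, the same step can be repeated forever, so $(R,\xi,T,x-x_r)$ is eventually periodic. \hfill$\square$

\end{document}
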